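# Noisy Matrix Completion at Faster Than Square-Root Rates in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-rank matrix completion is a basic model for learning from incomplete data. For a bounded matrix of rank $r$ and larger side $n$, standard estimators based on $m$ noisy samples have entrywise error of order $\sqrt{rn/m}$. When the noise has sharp edges, as it does after dithered quantization, a scalar parameter can be estimated much faster than at the square-root rate. In this paper, we show that the same gain is available for low-rank matrices in polynomial time, with no assumption on incoherence or singular values. Our estimator alternates between setting aside poorly fitted rows and columns and solving a strongly convex program. We prove an error bound for a general observation model and apply it to log-concave noise, dithered one-bit observations, and bounded noise with sharp edges. For every symmetric log-concave noise, a lower bound shows that the mean absolute error is minimax optimal up to logarithmic factors. The same rate is attained when the noise density is unknown. For uniform noise and for dithered one-bit observations, the rate improves from $\sqrt{rn/m}$ to $rn/m$.

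## 1 Introduction

Many data sets in recommendation, imaging, and sensing form matrices that are only partly observed. Matrix completion fills in such a matrix by exploiting its low rank. Suppose that the matrix has size $n_1\times n_2$, rank at most $r$, and entries bounded by $B$, and that $m$ noisy entries are sampled. The difficulty of the problem is then governed by the number of parameters per observation,
$$\varepsilon=\frac{rn}{m},\qquad n=\max\{n_1,n_2\}.$$

For sub-exponential noise of level $\sigma$, Koltchinskii et al. [12], Negahban and Wainwright [15], and Klopp [11] analyzed nuclear norm penalization. Their root mean square errors are of order $(\sigma+B)\sqrt\varepsilon$, up to logarithms. Alquier et al. [1] obtained square-root rates for Lipschitz losses, including the quantile loss. For general noise models, Soni et al. [19] bounded the Hellinger risk of a complexity penalized likelihood estimator, and Sambasivan and Haupt [18] gave minimax lower bounds. These two works require control of the Kullback-Leibler (KL) divergence, and the estimator in [19] is defined by an exhaustive search.

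The shape of the noise has also been studied in matrix denoising. Perry et al. [16] and Montanari et al. [14] showed that an entrywise transformation of the data replaces the noise variance by the inverse Fisher information. For a fixed regular density, this changes the constant but leaves the rate unchanged.

However, some common noise models are not regular. A quantizer with a known uniform dither produces exactly uniform noise [8]. Its Fisher information is infinite, and so is the KL divergence between two shifts. It is classical that a location parameter can then be estimated from $N$ samples with error of order $1/N$ [9]. Compton and Valiant [6] showed that nearly optimal location rates are attainable for unknown symmetric log-concave noise. In quantized compressed sensing, Matsumoto and Mazumdar [13] and Chen and Yuan [5] obtained errors inversely proportional to the sample size with efficient algorithms. Their measurements are dense random vectors, and the results do not cover the sampling of single entries.

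For completion from dithered one-bit data, Chen et al. [4] obtained the square-root rate by a convex program. The dimension bounds of Srebro et al. [20] imply that, without further noise, any bounded rank-$r$ matrix consistent with the observed bits has mean absolute error $\tilde O(B\varepsilon)$. They do not provide an efficient way to find such a matrix. This leaves two questions. What is the optimal error of matrix completion for a given nonregular noise? Can it be attained in polynomial time? To our knowledge, no polynomial-time estimator was known to improve on the square-root rate, even for uniform noise.

In this paper, we answer both questions, up to logarithmic factors, for all symmetric log-concave noise and for dithered one-bit observations. The rate is expressed by a function $\delta_f$ of the noise density $f$, defined in (2). It is of order $\sigma\sqrt\varepsilon$ for Gaussian noise and $\sigma\varepsilon$ for uniform noise. Table 1 compares the results.

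**Table 1.** Mean absolute error for bounded rank-$r$ matrices, with logarithmic factors omitted.

| Method | Observations | Polynomial time | Error bound |
|---|---|---|---|
| Nuclear norm [11, 12, 15] | sub-exponential noise | yes | $(\sigma+B)\sqrt\varepsilon$ |
| Nuclear norm [4] | dithered one-bit | yes | $B\sqrt\varepsilon$ |
| Consistent rank-$r$ fit, via [20] | dithered one-bit | not known | $B\varepsilon$ |
| This paper | unknown symmetric log-concave noise | yes | $\delta_f(\varepsilon)+B\varepsilon$ |
| This paper | uniform noise | yes | $(\sigma+B)\varepsilon$ |
| This paper | dithered one-bit | yes | $B\varepsilon$ |

Our contributions are the following.

(1) We reduce matrix completion to the construction of a monotone score for one scalar parameter. The resulting estimator runs in polynomial time and needs no incoherence or condition number assumption.

(2) We construct such scores for all symmetric log-concave noise, for dithered one-bit observations, and for bounded noise with sharp edges. Lower bounds determine the minimax mean absolute error in the first two cases, up to logarithmic factors.

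(3) We show that one polynomial-time estimator attains the optimal rate simultaneously for all symmetric log-concave densities.

Section 2 collects notation and standard tools. Section 3 presents the model and the estimator. Sections 4 and 5 give the upper and lower bounds. Section 6 treats unknown noise and the computational cost, and Section 7 concludes. The proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notation

Let $[k]=\{1,\dots,k\}$. For a matrix $X$, the spectral, nuclear, and Frobenius norms are $\|X\|$, $\|X\|_*$, and $\|X\|_F$. The largest absolute entry is $\|X\|_\infty$. The mean absolute error is
$$d(X,X')=\frac1{n_1n_2}\sum_{i,j}|X_{ij}-X'_{ij}|.$$
We assume $n_1,n_2\ge2$ and put $L=\lceil\log_2(n_1n_2)\rceil\ge2$. The symbols $c,C$ denote positive absolute constants that may change from line to line. The absolute constants $C_0,C_1,C_2$ are fixed.

### 2.2 Symmetric Log-Concave Densities

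Let $\xi$ have a symmetric log-concave density $f$, and let $S(y)=\mathbb P(\xi>y)$. For $k\ge1$, define the dyadic quantiles and their gaps by
$$S(\tau_k)=2^{-k},\qquad w_k=\tau_{k+1}-\tau_k .$$
In particular, $\tau_1=0$. The function $S$ is log-concave [2], so $w_{k+1}\le w_k$. Since $f$ is nonincreasing on $[0,\infty)$, we also have $w_kf(\tau_{k+1})\le2^{-k-1}$ and $w_{k+1}f(\tau_{k+1})\ge2^{-k-2}$. Hence
$$\frac{w_k}2\le w_{k+1}\le w_k,\qquad \frac{2^{-k-2}}{w_k}\le f(\tau_{k+1})\le\frac{2^{-k-1}}{w_k}.\tag{1}$$

For $0<u\le1/2$, define
$$\delta_f(u)=\min\big\{w_k\sqrt{2^ku}:\ k\ge1,\ 2^ku\le1\big\}.\tag{2}$$
Roughly, this is the accuracy of the most informative sample quantile among $1/u$ observations. We will use
$$\delta_f(u)\ge2w_1u,\qquad \frac{\delta_f(u')}{u'}\le\sqrt2\,\frac{\delta_f(u)}{u}\quad\text{for }u\le u'\le\tfrac12.\tag{3}$$
Both follow from the fact that $2^kw_k$ is nondecreasing. For the first, note that $w_k\sqrt{2^ku}\ge2^kw_ku$. For the second, let $k$ attain $\delta_f(u)$. If $2^ku'\le1$, use the same $k$ for $u'$. Otherwise the largest index $k'$ admissible for $u'$ satisfies
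$$w_{k'}\sqrt{2^{k'}/u'}\le\sqrt2\,2^{k'}w_{k'}\le\sqrt2\,2^kw_k\le\sqrt2\,\delta_f(u)/u.$$

### 2.3 Hellinger Affinity and Concentration

The Hellinger affinity is $\mathrm{Aff}(P,Q)=\int\sqrt{dP\,dQ}$, and we write $h^2(P,Q)=1-\mathrm{Aff}(P,Q)$. The affinity is multiplicative over product measures, and $\int\min(dP,dQ)\ge\mathrm{Aff}(P,Q)^2/2$ [22, Chapter 2].

Let $Z$ be a sum of independent variables with values in $[0,U]$, and let $\mu=\mathbb EZ$. Markov's inequality applied to $e^{\pm Z/U}$ gives
$$\mathbb P(Z>2\mu+Ux)\le e^{-x},\qquad \mathbb P(Z<\mu/2-Ux)\le e^{-x}.\tag{4}$$

We also use the matrix Bernstein inequality [21, Theorem 1.6]. Let $N=\sum_lN_l$ be a sum of independent centered $a\times b$ matrices with $\|N_l\|\le U$. If $\|\sum_l\mathbb EN_lN_l^T\|$ and $\|\sum_l\mathbb EN_l^TN_l\|$ are at most $v$, then
$$\mathbb P\big(\|N\|>\sqrt{2vx}+\tfrac23Ux\big)\le(a+b)e^{-x}.\tag{5}$$

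## 3 Matrix Completion With Nonregular Observations

Let $X^*\in\mathbb R^{n_1\times n_2}$ satisfy $\operatorname{rank}(X^*)\le r$ and $\|X^*\|_\infty\le B$, where $r$ and $B$ are known. Let $(P_x)_{|x|\le B}$ be a family of probability distributions. We observe $m$ independent triples $(i_l,j_l,Y_l)$. The index $(i_l,j_l)$ is uniform on $[n_1]\times[n_2]$, and given the index, $Y_l$ has law $P_x$ with $x=X^*_{i_lj_l}$. This is sampling with replacement, as in [11, 12, 15]. We assume
$$2rn\le m\le n_1n_2.$$

The observation model enters only through the following scalar notion.

**Definition 3.1.** Let $0<q\le1$ and $H>0$. A *$(q,H)$-score* is a measurable function $\psi(y,\theta)$, nondecreasing in $\theta\in[-B,B]$, such that $g_x(\theta)=\mathbb E_{Y\sim P_x}\psi(Y,\theta)$ is continuous in $\theta$ and, for all $x,\theta\in[-B,B]$,

- (S1) $g_x(x)=0$ and $|g_x(\theta)|\ge|\theta-x|$;
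- (S2) $\mathbb E_{Y\sim P_x}\psi(Y,\theta)^2\le qH^2+(\theta-x)^2/q$;
- (S3) $|\psi|\le H$.

Conditions (S1) and (S3) imply $H\ge2B$. Informally, averaging such a score over about $1/q$ observations locates $x$ to accuracy $qH$. The associated convex loss is $\ell(y,\theta)=\int_0^\theta\psi(y,v)\,dv$.

We now define the estimator, assuming that a $(q,H)$-score is available for every $q\in[\varepsilon,1]$, with one value of $H$. Split the data into $2L^2$ batches of size $m_0=\lfloor m/(2L^2)\rfloor$, and put $p=m_0/(n_1n_2)$. If $m_0=0$, return the zero matrix. Set $\kappa=1/192$, and let $C_0$ be a sufficiently large constant.

**Algorithm 1** (estimation on one block).

*Input:* a nonempty block $I\times J$ with $a=|I|$ and $b=|J|$, and $2L$ batches.

*Initialization.* Put
$$q=\frac{C_0rL^3}{p\min\{a,b\}}.\tag{6}$$
Let $T\ge0$ be the least integer with $2^{-T}B\le qH$. If $T\ge1$, take a $(q,H)$-score $\psi$. Set $X^0=0$, $I_0=I$, and $J_0=J$.

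For $t=0,\dots,T-1$, put $R_t=2^{-t}B\sqrt{ab}$ and perform two steps, each with a new batch.

*Step 1 (screening).* For each row of $I_t\times J_t$, compute
$$Z=\frac1p\sum_l\psi\big(Y_l,X^t_{i_lj_l}\big)^2,$$
where the sum is over the samples in that row of $I_t\times J_t$. Do the same for each column. Remove the rows with $Z>5L^2R_t^2/(qa)$ and the columns with $Z>5L^2R_t^2/(qb)$. Call the remaining block $I_{t+1}\times J_{t+1}$.

*Step 2 (fitting).* Restrict all matrices and samples to $I_{t+1}\times J_{t+1}$, and put $\lambda_t=\kappa R_t/(48\sqrt r)$. Let $X^{t+1}$ be a feasible point within Frobenius distance $R_t/4$ of the solution of
$$\min_{\|X\|_\infty\le B}\ \frac1p\sum_l\ell\big(Y_l,X_{i_lj_l}\big)+\frac\kappa2\|X-X^t\|_F^2+\lambda_t\|X\|_*.\tag{7}$$

*Output:* the last iterate, on the accepted block $I_T\times J_T$.

The required score exists, because $q\ge\varepsilon$ always, and $T\ge1$ forces $q<1/2$. Also, $p\le1$ gives $q\ge1/n$, so $T\le L$ and there are enough batches.

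The full estimator $\widehat X$ is built in levels. Level $0$ consists of the block $[n_1]\times[n_2]$. We run Algorithm 1 on every block of a level and keep its output. The leftover blocks
$$(I\setminus I_T)\times J\qquad\text{and}\qquad I_T\times(J\setminus J_T),$$
when nonempty, go to the next level. Each of the levels $0,\dots,L-1$ has its own $2L$ batches, shared by its blocks. Entries that reach level $L$ are set to zero.

**Remark 3.1.** Problem (7) is a proximal point step [17]. For uniform noise, the loss vanishes on almost all samples near $X^*$, so it has little empirical curvature. Our proof therefore avoids the restricted strong convexity used in [15]. The quadratic term supplies the curvature, and the empirical loss is linearized at a single point that is independent of the current batch.

**Remark 3.2.** The idea of reducing the error in rounds while removing a few rows and columns is due to Kelner et al. [10]. They used it to complete most of an arbitrary low-rank matrix from noiseless entries. Here the rows and columns are screened by the variance of the score, and the removed parts are estimated again at a coarser accuracy.

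## 4 Error Bounds

We first state the bound for a general observation model and then apply it to three kinds of observations.

**Theorem 4.1.** *Suppose that a $(q,H)$-score is available for every $q\in[\varepsilon,1]$. Then, with probability at least $1-1/(n_1n_2)$,*
$$d(\widehat X,X^*)\le CL^6H\varepsilon.\tag{8}$$
*On the same event, the block $I'\times J'$ accepted at level $0$ contains at least a fraction $1-1/L$ of the rows and of the columns, and*
$$\frac{\|(\widehat X-X^*)_{I'\times J'}\|_F}{\sqrt{n_1n_2}}\le CL^5H\varepsilon.\tag{9}$$
*The bound (8) also holds in expectation.*

Thus, up to logarithms, a typical entry is estimated as accurately as the score locates one scalar from $m/(rn)$ observations.

### 4.1 Additive Symmetric Log-Concave Noise

Here $P_x$ is the law of $x+\xi$, where $\xi$ has a known symmetric log-concave density $f$.

**Theorem 4.2.** *There are explicit scores for which*
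$$\mathbb E\,d(\widehat X,X^*)\le CL^6\min\{B,\ \delta_f(\varepsilon)+B\varepsilon\}.\tag{10}$$

For uniform noise on $[-\sigma,\sigma]$, we have $w_k=\sigma2^{-k}$, and the bound is $\tilde O((\sigma+B)rn/m)$. More generally, fix $\alpha\ge1$ and let $f(y)\propto(1-y^2/\sigma^2)^{\alpha-1}$ on $[-\sigma,\sigma]$. Then $w_k\asymp\sigma2^{-k/\alpha}$, and
$$\delta_f(\varepsilon)\asymp\sigma\,\varepsilon^{1/\min\{\alpha,2\}}.$$
Every exponent between $1/2$ and $1$ therefore occurs.

**Remark 4.1.** Taking $k=1$ in (2) gives $\delta_f(\varepsilon)\le C\sigma\sqrt\varepsilon$, where $\sigma$ is the standard deviation. So (10) is never worse, up to logarithms, than the mean absolute error implied by [11, 12, 15]. It is better even for Gaussian noise when $\sigma\ll B$, since $B\sqrt\varepsilon$ is replaced by $B\varepsilon$. The likelihood bound of [19] does not apply to compactly supported noise, whose KL divergence is infinite.

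### 4.2 Dithered One-Bit Observations

Here $Y=(U,\mathbf 1\{U\le x\})$, where the threshold $U$ is uniform on $[-B,B]$.

**Theorem 4.3.** *There is an explicit score for which* $\mathbb E\,d(\widehat X,X^*)\le CL^6B\varepsilon$.

**Remark 4.2.** This is the analogue, for entrywise sampling, of the fast rates in [5, 13]. It improves on the rate $B\sqrt\varepsilon$ implied by [4]. The estimator in [4] does not use the values of the thresholds and allows noise before quantization, whereas Theorem 4.3 relies on known thresholds and exact comparisons.

### 4.3 Additive Bounded Noise With Sharp Edges

Symmetry and log-concavity can be dropped when both ends of the support are sharp. Let the noise have a density $f$ supported on a known interval of length $\sigma$. Suppose that $1/(\varrho\sigma)\le f\le\varrho/\sigma$ on this interval, for a known $\varrho\ge1$.

**Theorem 4.4.** *There is an explicit score for which* $\mathbb E\,d(\widehat X,X^*)\le CL^6(\varrho^3\sigma+B)\varepsilon$.

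## 5 Minimax Lower Bounds

Let $\mathfrak L$ be the set of $n_1\times n_2$ matrices of rank at most $r$ with entries in $[-B,B]$. The infima below are over all estimators, regardless of running time.

**Theorem 5.1.** *For every observation model,*
$$\inf_{\widetilde X}\sup_{X^*\in\mathfrak L}\mathbb E\,d(\widetilde X,X^*)\ge cB\varepsilon,\qquad \inf_{\widetilde X}\sup_{X^*\in\mathfrak L}\frac{\mathbb E\|\widetilde X-X^*\|_F^2}{n_1n_2}\ge cB^2\varepsilon.\tag{11}$$
*For additive noise with any symmetric log-concave density $f$,*
$$\inf_{\widetilde X}\sup_{X^*\in\mathfrak L}\mathbb E\,d(\widetilde X,X^*)\ge\frac c{\sqrt L}\min\{B,\ \delta_f(\varepsilon)+B\varepsilon\}.\tag{12}$$

Hence Theorems 4.2 and 4.3 are optimal up to logarithmic factors, and so is Theorem 4.4 when $\varrho^3\sigma=O(B)$. The constants are absolute, so $f$ may depend on $n_1,n_2,r,m$.

**Remark 5.1.** The second bound in (11) explains our choice of loss. Over the whole matrix, the worst-case root mean square error is at least of order $B\sqrt\varepsilon$, even without noise. It is caused by a fraction of about $\varepsilon$ of the entries, which the sample does not determine. This loss can therefore hide the effect of the noise shape. The effect is visible in the mean absolute error, and in the Frobenius error on the large block in (9).

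**Remark 5.2.** The proof uses matrices made of repeated blocks, as in [12, 18], together with Assouad's argument [22]. The Hellinger affinity takes the place of the KL divergence.

## 6 Adaptive Algorithm and Computational Cost

The scores in Theorem 4.2 need only coarse information about $f$. Put $K=\lfloor\log_2(1/\varepsilon)\rfloor$. We call a table $(\hat w_k,\hat\tau_k)_{k\in[K]}$ *valid* for $f$ if
$$w_k/2<\hat w_k\le w_k,\qquad \tau_k\le\hat\tau_k\le\tau_{k+1}\qquad(k\in[K]).\tag{13}$$
Appendix B builds the scores from any valid table. When $f$ is unknown, we try a short list of tables and choose among the resulting estimates by the minimum distance method [7].

**Algorithm 2** (unknown noise).

*Step 1.* List all tables such that $\hat\tau_1=0$, the ratio $\hat w_1/B$ is a power of two in $[1/(2m),m]$, and
$$\hat w_{k+1}\in\{\hat w_k,\hat w_k/2\},\qquad (\hat\tau_{k+1}-\hat\tau_k)/\hat w_{k+1}\in\{0,1,2,3,4\}.$$

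*Step 2.* Using the first half of the data, compute the estimator of Section 3 for each table. Compute one more estimator with the score (18) for $\tau=0$ and $A=8B/m$, taking $H=C_2B$. Denote these estimates by $X_1,\dots,X_M$.

*Step 3.* For $u,v\in[M]$, let $\Sigma_{uv}$ be the entrywise sign of $X_u-X_v$. Let $V_{uv}$ be the average of $(\Sigma_{uv})_{i_lj_l}Y_l$ over the second half of the data. Return an estimate $X_u$ that minimizes
$$\Gamma_u=\max_v\Big|\frac{\langle\Sigma_{uv},X_u\rangle}{n_1n_2}-V_{uv}\Big|.$$

**Theorem 6.1.** *The output of Algorithm 2 satisfies (10) for every symmetric log-concave density $f$.*

We count arithmetic operations, score evaluations, and singular value decompositions. Problem (7) is $\kappa$-strongly convex on a box. Since $R_t\ge qH\ge H/n$, its objective has subgradients of Frobenius norm at most
$$n_1n_2H+2B\sqrt{ab}+\lambda_t\sqrt n\le Cn^3R_t.$$
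The projected subgradient method for strongly convex functions [3, Theorem 3.9] therefore reaches distance $R_t/4$ in $O(n^6)$ iterations. Each iteration needs one singular value decomposition. The estimator of Section 3 solves at most $L^2n_1n_2$ such problems. Algorithm 2 runs it $M=O(L\,10^K)=O(L\varepsilon^{-4})$ times, with the same iteration limit. Both procedures thus take time polynomial in $n$. We have not optimized the polynomial or the powers of $L$.

## 7 Conclusions and Future Work

We have determined, up to logarithmic factors, the minimax mean absolute error of bounded low-rank matrix completion for every symmetric log-concave noise and for dithered one-bit observations. The optimal rate can be as small as the square of the usual one. It is attained in polynomial time, and knowledge of the log-concave density is not needed.

Two cases remain open. For one-sided noise, such as exponential noise, a large error in one direction produces no observations outside the predicted support, and our scores do not give the fast rate. Our proof also uses independent batches. It does not cover the model in which each entry is observed at most once.

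## Appendix A. Proof of Theorem 4.1

We first show that one round of Algorithm 1 halves the error bound.

**Lemma A.1.** *Fix a block and a round $t<T$, and condition on all earlier batches. Suppose that $\|X^t-X^*\|_F\le R_t$ on $I_t\times J_t$. Then, with probability at least $1-4n_1n_2e^{-10L}$, at most $a/L^2$ rows and $b/L^2$ columns are removed, and $\|X^{t+1}-X^*\|_F\le R_t/2$ on $I_{t+1}\times J_{t+1}$.*

**Proof.** Write $R=R_t$, $\lambda=\lambda_t$, $D=2^{-t}B$, and $\nu=\min\{a,b\}$. Then $R^2=abD^2$, and $qH<D$ because $t<T$. We apply (4) and (5) with $x=10L$. By (6),
$$\frac{10LH}{p}=\frac{10\,qH\nu}{C_0rL^2}\le\frac{10D\nu}{C_0r}\le\frac{10R}{C_0r}.\tag{14}$$

*Screening.* The statistic $Z_i$ of row $i$ is a sum of independent terms in $[0,H^2/p]$. Its mean is
$$\mu_i=\sum_{j\in J_t}\mathbb E_{ij}\psi(Y,X^t_{ij})^2,$$
where $\mathbb E_{ij}$ denotes expectation under $P_{X^*_{ij}}$. By (S2),
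$$\sum_i\mu_i\le abqH^2+R^2/q\le2R^2/q.$$
For $C_0\ge10$, (14) gives $10LH^2/p\le\nu D^2/q\le bD^2/q$. By (4), outside an event of probability $2ae^{-10L}$, all rows satisfy
$$\mu_i/2-bD^2/q\le Z_i\le2\mu_i+bD^2/q.$$
Then $\sum_iZ_i\le5R^2/q$, so at most $a/L^2$ rows are removed. Every remaining row satisfies
$$\mu_i\le2Z_i+2bD^2/q\le12L^2bD^2/q.\tag{15}$$
The same argument applies to the columns, with $a$ and $b$ exchanged. We condition on these events and restrict everything to $I_{t+1}\times J_{t+1}$. On this block, $X^*$ still has rank at most $r$, and $\|X^t-X^*\|_F\le R$.

*A comparison point.* Write $g_{ij}$ for $g_x$ with $x=X^*_{ij}$. The continuous function $\theta\mapsto g_{ij}(\theta)+\kappa(\theta-X^t_{ij})$ has a zero $X^+_{ij}$ between $X^*_{ij}$ and $X^t_{ij}$. By (S1),
$$|X^+_{ij}-X^*_{ij}|\le|g_{ij}(X^+_{ij})|=\kappa|X^+_{ij}-X^t_{ij}|\le\kappa|X^t_{ij}-X^*_{ij}|.\tag{16}$$
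The matrix $X^+$ does not depend on the fitting batch. Let $\Phi$ be the objective of (7) without the nuclear norm. A subgradient of $\Phi$ at $X^+$ is
$$N=\frac1p\sum_l\psi\big(Y_l,X^+_{i_lj_l}\big)e_{i_l}e_{j_l}^T+\kappa(X^+-X^t).$$
By the choice of $X^+$, we have $\mathbb EN=0$. So $N$ is a sum of $m_0$ independent centered matrices of norm at most $2H/p$, where a sample outside the block contributes zero before centering.

By monotonicity, $\psi(y,X^+_{ij})^2\le\psi(y,X^*_{ij})^2+\psi(y,X^t_{ij})^2$. Together with (S2) and (15), this gives
$$\sum_j\mathbb E_{ij}\psi(Y,X^+_{ij})^2\le bqH^2+\mu_i\le13L^2bD^2/q,$$
and similarly for the columns. Before centering, the two variance matrices in (5) are diagonal, and their entries are these sums divided by $p$. Centering only decreases them in the semidefinite order. We may therefore take
$$v=\frac{13L^2\max\{a,b\}D^2}{qp}=\frac{13R^2}{C_0rL}.$$
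By (5) and (14), outside an event of probability $(a+b)e^{-10L}$,
$$\|N\|\le R\sqrt{\frac{260}{C_0r}}+\frac{14R}{C_0r}\le\lambda,$$
provided that $C_0$ is large enough.

*The linearization error.* Put $\mathcal B=\Phi(X^*)-\Phi(X^+)-\langle N,X^*-X^+\rangle$. By convexity of $\ell$,
$$\mathcal B\le W+\frac\kappa2\|X^+-X^*\|_F^2,$$
where
$$W=\frac1p\sum_l\big[\psi(Y_l,X^+_{i_lj_l})-\psi(Y_l,X^*_{i_lj_l})\big](X^+-X^*)_{i_lj_l}.$$
By monotonicity, (S3), and (16), the terms of $W$ lie in $[0,2H\kappa R/p]$. Moreover,
$$\mathbb EW=\sum_{i,j}g_{ij}(X^+_{ij})(X^+-X^*)_{ij}\le\kappa^2R^2.$$
By (4), (14), and (16), outside an event of probability $e^{-10L}$,
$$\mathcal B\le2\kappa^2R^2+\frac{20\kappa R^2}{C_0}+\frac{\kappa^3R^2}2\le3\kappa^2R^2,$$
again for large $C_0$.

*Contraction.* Let $X'$ be the exact solution of (7), and put $E=X'-X^*$. Since $X^*$ is feasible, strong convexity gives
$$\Phi(X')+\lambda\|X'\|_*+\frac\kappa2\|E\|_F^2\le\Phi(X^*)+\lambda\|X^*\|_*.$$
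Substituting $\Phi(X')\ge\Phi(X^+)+\langle N,X'-X^+\rangle$, we obtain
$$\frac\kappa2\|E\|_F^2\le\mathcal B-\langle N,E\rangle+\lambda\big(\|X^*\|_*-\|X'\|_*\big).\tag{17}$$

Let $E_2$ be obtained by projecting $E$ on both sides onto the orthogonal complements of the column and row spaces of $X^*$. Put $E_1=E-E_2$. Then $E_1$ has rank at most $2r$, $\|E_1\|_F\le\|E\|_F$, and
$$\|X'\|_*\ge\|X^*\|_*+\|E_2\|_*-\|E_1\|_*.$$
Since $\|N\|\le\lambda$, the last two terms of (17) add up to at most $2\lambda\|E_1\|_*\le2\lambda\sqrt{2r}\,\|E\|_F$. With our values of $\kappa$ and $\lambda$,
$$\|E\|_F^2\le\frac{R^2}{32}+\frac R8\|E\|_F.$$
Hence $\|E\|_F\le R/4$, and $\|X^{t+1}-X^*\|_F\le R/2$. The excluded events have total probability at most $(3a+3b+1)e^{-10L}\le4n_1n_2e^{-10L}$. ∎

We now prove the theorem. If $m_0=0$, then $\varepsilon\ge L^{-2}$ and $H\ge2B$, so the zero matrix satisfies both bounds with the whole matrix as the accepted block. Assume $m_0\ge1$, so that $m_0\ge m/(4L^2)$.

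The blocks of a level are disjoint and are determined by the batches of earlier levels. There are at most $L^2n_1n_2$ rounds in total. In every block, the hypothesis of Lemma A.1 holds at $t=0$. By induction and a union bound, its conclusion holds in all rounds except with probability at most
$$4L^2(n_1n_2)^2e^{-10L}\le\frac1{n_1n_2}.$$
We work on the complementary event.

On the accepted part of an $a\times b$ block, the Frobenius error is at most $2^{-T}B\sqrt{ab}\le qH\sqrt{ab}$. At most $a/L$ rows and $b/L$ columns are removed. At level $0$, we have $q=C_0rL^3n/m_0\le4C_0L^5\varepsilon$, which proves (9).

By the Cauchy-Schwarz inequality, the sum of the absolute errors on the accepted part of a block is at most
$$ab\,qH=\frac{C_0rL^3H}{p}\max\{a,b\}.$$
Each leftover block has at most half the area of its parent. So a block at level $L$ is a single entry. For such a block $q\ge1$, and the zero estimate satisfies the same bound.

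It remains to add up the side lengths. The two leftover blocks of $I\times J$ have total side length at most
$$|I\setminus I_T|+|J|+|I_T|+|J\setminus J_T|\le(1+1/L)(a+b).$$
Thus the sum of $a+b$ over any level is at most $(1+1/L)^L(n_1+n_2)\le2en$. Summing over the $L+1$ levels gives
$$d(\widehat X,X^*)\le2e(L+1)\frac{C_0rL^3Hn}{m_0}\le CL^6H\varepsilon.$$

On the excluded event, $d(\widehat X,X^*)\le2B\le H$. This adds at most $H/(n_1n_2)\le H\varepsilon$ to the expectation. Note that the assumption $m\ge2rn$ was not used. ∎

## Appendix B. Proof of Theorem 4.2

For $v\ge0$, let $\phi_v(z)=\operatorname{sign}(z)\mathbf 1\{|z|>v\}$. For $\tau\ge0$ and $A>0$, define
$$\chi(z)=A\phi_\tau(z)+8\int_\tau^{\tau+2B}\phi_v(z)\,dv,\qquad \psi(y,\theta)=\chi(\theta-y).\tag{18}$$
The function $\chi$ is odd, bounded, and nondecreasing. Put $s=\theta-x$. By symmetry, $\psi(Y,\theta)$ has the law of $\chi(\xi+s)$. Its mean is odd in $s$, and it is continuous because $\xi$ has a density. It therefore suffices to consider $0\le s\le2B$.

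Fix a table satisfying (13). The true quantiles and gaps form one such table.

**Lemma B.1.** *Let $\varepsilon\le u\le1/2$. Choose $k\ge1$ to minimize $2^k\hat w_k^2$ subject to $2^ku\le1$. Put $\tau=\hat\tau_k$ and $A=2^{k+3}\hat w_k$. Then (18) satisfies (S1), and for an absolute constant $C_1\ge1$,*
$$|\chi|\le\frac{8\delta_f(u)}u+16B,\qquad \mathbb E\chi(\xi+s)^2\le C_1\frac{\delta_f(u)^2+s^2}{u}.$$

**Proof.** By symmetry,
$$\mathbb E\phi_v(\xi+s)=\mathbb P(v-s<\xi\le v+s)\ge0.$$
Since $A\ge2^{k+2}w_k$, (1) shows that $f\ge1/A$ on $[-\tau_{k+1},\tau_{k+1}]$. If $s\le\tau+\tau_{k+1}$, this interval contains $(\tau-s,\tau]$, so $A\,\mathbb E\phi_\tau(\xi+s)\ge s$. Otherwise $s\ge2\tau$ and $s\ge\tau_2$, and the second term of $\chi$ has mean at least
$$8\int_\tau^s\mathbb P(0<\xi\le s)\,dv\ge8\cdot\frac s2\cdot\frac14=s.$$
This proves (S1).

By the choice of $k$ and by (13),
$$2^k\hat w_k^2\le\delta_f(u)^2/u,\qquad 2^k\le1/u.\tag{19}$$
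Hence $A\le8\delta_f(u)/u$, which proves the bound on $|\chi|$.

For the second moment, we have
$$\mathbb E\chi(\xi+s)^2\le4A^2S(\tau_k-s)+256\,\mathbb E(|\xi|-\tau_k)_+^2+256s^2.$$
The gaps are nonincreasing, so $\mathbb P(|\xi|>\tau_k+iw_k)\le2^{1-k-i}$ for all integers $i\ge0$. The middle term is therefore at most $Cw_k^2\le C\hat w_k^2$.

For the first term, let $j$ be the largest index in $[k]$ with $\tau_j\le\tau_k-s$, and put $j=0$ if there is none. Then $S(\tau_k-s)\le2^{-j}$.

- If $j\ge k-1$, then $A^22^{-j}\le128\cdot2^k\hat w_k^2$.
- If $j\le k-2$, then $s>\tau_k-\tau_{j+1}\ge w_{j+1}$. The minimality of $2^k\hat w_k^2$ gives $2^k\hat w_k^2\le2^{j+1}s^2$, and so $A^22^{-j}\le128\cdot2^ks^2$.

In both cases the claim follows from (19). ∎

Let $\hat\delta$ be defined by (2) with $\hat w_k$ in place of $w_k$. Then $\delta_f(\varepsilon)/2\le\hat\delta(\varepsilon)\le\delta_f(\varepsilon)$. For a large constant $C_2$, put
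$$H=C_2\big(\hat\delta(\varepsilon)/\varepsilon+B\big).$$

Given $q\in[\varepsilon,1]$, apply Lemma B.1 with $u=\min\{C_1q,1/2\}$. By (3), $\delta_f(u)/u\le2\sqrt2\,\hat\delta(\varepsilon)/\varepsilon$. For large $C_2$, we thus have
$$|\chi|\le H/\sqrt{2C_1},\qquad C_1\delta_f(u)/u\le H.$$
The first inequality gives (S3). If $u=C_1q$, then
$$\mathbb E\chi(\xi+s)^2\le q\Big(\frac{C_1\delta_f(u)}u\Big)^2+\frac{s^2}q\le qH^2+\frac{s^2}q.$$
Otherwise $q>1/(2C_1)$, and $\chi^2\le qH^2$. So (S2) holds in both cases. Theorem 4.1 and the trivial bound $d(\widehat X,X^*)\le2B$ give (10). ∎

## Appendix C. Proofs of Theorems 4.3 and 4.4

Put $s=\theta-x$. Since $2H|s|\le qH^2+s^2/q$, the bound $\mathbb E\psi^2\le2H|s|$ implies (S2) for every $q$.

For one-bit observations $Y=(U,\zeta)$, take
$$\psi(Y,\theta)=2B\big(\mathbf 1\{U\le\theta\}-\zeta\big).$$
This is nondecreasing in $\theta$, with $g_x(\theta)=s$, $\mathbb E\psi^2=2B|s|$, and $|\psi|\le2B$. Theorem 4.1 with $H=2B$ proves Theorem 4.3.

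For noise supported on $[u,u+\sigma]$, let $e(z)$ be $z$ minus its projection onto $[-u-\sigma,-u]$, clipped to $[-2B,2B]$. Take
$$\psi(y,\theta)=\varrho\sigma\operatorname{sign}\big(e(\theta-y)\big)+e(\theta-y).$$
This is nondecreasing in $\theta$ and bounded by $\varrho\sigma+2B$. Its mean is continuous in $\theta$.

For $0\le s\le2B$, we have $e(\theta-Y)=(s-(\xi-u))_+$, which lies between $(s-\sigma)_+$ and $s$. It is positive with probability between $\min\{s,\sigma\}/(\varrho\sigma)$ and $\varrho s/\sigma$. Therefore $g_x(x)=0$ and
$$g_x(\theta)\ge\min\{s,\sigma\}+(s-\sigma)_+=s,\qquad \mathbb E\psi^2\le2\varrho^3\sigma s+2s^2\le2(\varrho^3\sigma+2B)s.$$
The case $s<0$ is the same, using the other endpoint. Theorem 4.1 with $H=\varrho^3\sigma+2B$ proves Theorem 4.4. ∎

## Appendix D. Proof of Theorem 5.1

By transposition, assume $n_1=n$. Fix $0<\beta\le B$ and an integer $1\le\omega\le n_2/r$. For $\Theta\in\{-1,1\}^{n\times r}$, let
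$$X_\Theta=\beta\,(\Theta\ \cdots\ \Theta\ \ 0)\in\mathfrak L,$$
with $\omega$ copies of $\Theta$. Changing one sign of $\Theta$ changes $\omega$ entries of $X_\Theta$. The affinity between the two laws of the whole sample is $(1-\eta)^m$, where
$$\eta=\frac{\omega}{n_1n_2}\,h^2(P_\beta,P_{-\beta}).$$

Suppose that $\eta\le1/2$ and $m\eta\le2$. Then the affinity is at least $4^{-m\eta}\ge1/16$, so the two laws satisfy $\int\min(dP,dQ)\ge2^{-9}$. For $\gamma\in\{1,2\}$ and every real $z$, we have $|z-\beta|^\gamma+|z+\beta|^\gamma\ge2\beta^\gamma$. We average over a uniform $\Theta$ and, for each entry, pair the matrices that differ only in the corresponding sign. This gives, for every estimator,
$$\max_\Theta\ \frac1{n_1n_2}\,\mathbb E\sum_{i,j}\big|(\widetilde X-X_\Theta)_{ij}\big|^\gamma\ge2^{-9}\beta^\gamma\frac{nr\omega}{n_1n_2}.\tag{20}$$

*Case I: any observation model.* Take $\beta=B$ and $\omega=\lfloor n_1n_2/m\rfloor$. Then $1\le\omega\le n_2/r$ and $\eta\le1/m$. Since $nr\omega/(n_1n_2)\ge\varepsilon/2$, (20) proves (11).

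*Case II: symmetric log-concave noise.* Let $K=\lfloor\log_2(1/\varepsilon)\rfloor\le L$, and take
$$\omega=\lfloor n_2/r\rfloor,\qquad s=2\beta=\frac{\min\{B,\delta_f(\varepsilon)\}}{2\sqrt L}.$$
By (2), $s\le w_K/2$. By symmetry,
$$h^2(P_\beta,P_{-\beta})=\int_{-\beta}^\infty\Big(\sqrt{f(z)}-\sqrt{f(z+s)}\Big)^2dz,$$
and $f(z+s)\le f(z)$ on this range.

Fix $k\in[K]$, and let $-\vartheta\le0$ be the right derivative of $\log f$ at $\tau_{k+2}$. Concavity of $\log f$ gives $\vartheta S(\tau_{k+2})\le f(\tau_{k+2})$. By (1), it follows that $\vartheta\le1/w_{k+1}\le2/w_k$.

If $-\beta\le z\le\tau_{k+1}$, then $z+s\le\tau_{k+1}+w_k/2\le\tau_{k+2}$. Concavity then gives $f(z+s)\ge e^{-2s/w_k}f(z)$, so the integrand is at most $f(z)s^2/w_k^2$.

We use this bound with $k=1$ on $[-\beta,\tau_2]$, and with each $k\ge2$ on $[\tau_k,\tau_{k+1}]$. Each of these intervals has mass at most $2^{1-k}$. Beyond $\tau_{K+1}$ we bound the integrand by $f(z)$. Using (2), we obtain
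$$h^2(P_\beta,P_{-\beta})\le2s^2\sum_{k=1}^K\frac{1}{2^kw_k^2}+2^{-K-1}\le\frac{2Ks^2\varepsilon}{\delta_f(\varepsilon)^2}+\varepsilon\le2\varepsilon.$$

Since $\omega/(n_1n_2)\le1/(rn)\le1/2$, we have $\eta\le1/2$ and $m\eta\le2$. Also $nr\omega/(n_1n_2)\ge1/2$. So (20) gives the lower bound $c\min\{B,\delta_f(\varepsilon)\}/\sqrt L$. Combining it with Case I proves (12). ∎

## Appendix E. Proof of Theorem 6.1

All the estimates have entries in $[-B,B]$. If $w_1>Bm$, then $\delta_f(\varepsilon)\ge B$ by (3), and there is nothing to prove. Assume $w_1\le Bm$.

*The list contains a good estimate.* Suppose first that $w_1\ge B/m$. Let $\hat w_k$ be the largest number of the form $2^jB$, $j\in\mathbb Z$, that does not exceed $w_k$. Let $\hat\tau_k$ be the least multiple of $\hat w_k$ that is at least $\tau_k$. This table satisfies (13). By (1), $\hat w_{k+1}\in\{\hat w_k,\hat w_k/2\}$. The difference $\hat\tau_{k+1}-\hat\tau_k$ is a nonnegative multiple of $\hat w_{k+1}$, and it is at most
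$$w_k+\hat w_{k+1}<5\hat w_{k+1}.$$
So the table is listed in Step 1, and Appendix B applies to it.

Suppose next that $w_1<B/m$, and consider the extra score with $\tau=0$ and $A=8B/m$. The proof of (S1) in Lemma B.1 applies with $k=1$, since it used only $A\ge2^{k+2}w_k$ and $\tau_k\le\tau\le\tau_{k+1}$. We also have
$$|\chi|\le24B,\qquad \mathbb E\chi(\xi+s)^2\le C(B^2/m^2+s^2).$$
For large $C_2$, this is a $(q,C_2B)$-score for every $q\in[\varepsilon,1]$. Indeed, (S2) follows from the second bound when $q\le1/C$, because $q\ge1/m$. It follows from the first bound when $q>1/C$.

In both cases, Theorem 4.1 applied to the first half of the data gives
$$\mathbb E\min_ud(X_u,X^*)\le CL^6\big(\delta_f(\varepsilon)+B\varepsilon\big).\tag{21}$$

*Selection.* Condition on the first half of the data, and put
$$\Delta=\max_{u,v}\Big|V_{uv}-\frac{\langle\Sigma_{uv},X^*\rangle}{n_1n_2}\Big|.$$
Let $X_v$ be an estimate closest to $X^*$, and let $X_u$ be the one returned. Then $\Gamma_u\le\Gamma_v\le d(X_v,X^*)+\Delta$. Since $\Sigma_{uv}=-\Sigma_{vu}$ and $V_{uv}=-V_{vu}$,
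$$d(X_u,X_v)=\frac{\langle\Sigma_{uv},X_u-X_v\rangle}{n_1n_2}\le\Gamma_u+\Gamma_v.$$
Therefore
$$d(X_u,X^*)\le3\,d(X_v,X^*)+2\Delta.\tag{22}$$

By (1), $\mathbb P(|\xi|>iw_1)\le2^{-i}$ for all integers $i\ge0$. Each $V_{uv}$ is thus an average of at least $m/3$ independent variables with mean $\langle\Sigma_{uv},X^*\rangle/(n_1n_2)$ and sub-exponential norm at most $C(B+w_1)$. Since $\log M\le CL$, Bernstein's inequality and a union bound give
$$\mathbb E\Delta\le\frac{CL(B+w_1)}{\sqrt m}.$$
Finally, $m\le n^2$ implies $1/\sqrt m\le\varepsilon$, and $w_1\varepsilon\le\delta_f(\varepsilon)$ by (3). Hence $\mathbb E\Delta\le CL(\delta_f(\varepsilon)+B\varepsilon)$. Together with (21), (22), and the trivial bound $2B$, this proves the theorem. ∎

## References

[1] P. Alquier, V. Cottet, and G. Lecué. Estimation bounds and sharp oracle inequalities of regularized procedures with Lipschitz loss functions. *Ann. Statist.*, 47, 2019.

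[2] M. Bagnoli and T. Bergstrom. Log-concave probability and its applications. *Econom. Theory*, 26, 2005.

[3] S. Bubeck. Convex optimization: Algorithms and complexity. *Found. Trends Mach. Learn.*, 8, 2015.

[4] J. Chen, C.-L. Wang, M. K. Ng, and D. Wang. High dimensional statistical estimation under uniformly dithered one-bit quantization. *IEEE Trans. Inf. Theory*, 69, 2023.

[5] J. Chen and M. Yuan. Optimal quantized compressed sensing via projected gradient descent. Preprint, 2024.

[6] S. Compton and G. Valiant. Attainability of two-point testing rates for finite-sample location estimation. Preprint, 2025.

[7] L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

[8] R. M. Gray and T. G. Stockham. Dithered quantizers. *IEEE Trans. Inf. Theory*, 39, 1993.

[9] I. A. Ibragimov and R. Z. Has'minskii. *Statistical Estimation: Asymptotic Theory*. Springer, 1981.

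[10] J. A. Kelner, J. Li, A. Liu, A. Sidford, and K. Tian. Matrix completion in almost-verification time. In *Proc. FOCS*, 2023.

[11] O. Klopp. Noisy low-rank matrix completion with general sampling distribution. *Bernoulli*, 20, 2014.

[12] V. Koltchinskii, K. Lounici, and A. B. Tsybakov. Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. *Ann. Statist.*, 39, 2011.

[13] N. Matsumoto and A. Mazumdar. Binary iterative hard thresholding converges with optimal number of measurements for 1-bit compressed sensing. In *Proc. FOCS*, 2022.

[14] A. Montanari, F. Ruan, and J. Yan. Adapting to unknown noise distribution in matrix denoising. Preprint, 2018.

[15] S. Negahban and M. J. Wainwright. Restricted strong convexity and weighted matrix completion: Optimal bounds with noise. *J. Mach. Learn. Res.*, 13, 2012.

[16] A. Perry, A. S. Wein, A. S. Bandeira, and A. Moitra. Optimality and sub-optimality of PCA I: Spiked random matrix models. *Ann. Statist.*, 46, 2018.

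[17] R. T. Rockafellar. Monotone operators and the proximal point algorithm. *SIAM J. Control Optim.*, 14, 1976.

[18] A. V. Sambasivan and J. D. Haupt. Minimax lower bounds for noisy matrix completion under sparse factor models. *IEEE Trans. Inf. Theory*, 64, 2018.

[19] A. Soni, S. Jain, J. Haupt, and S. Gonella. Noisy matrix completion under sparse factor models. *IEEE Trans. Inf. Theory*, 62, 2016.

[20] N. Srebro, N. Alon, and T. Jaakkola. Generalization error bounds for collaborative prediction with low-rank matrices. In *Advances in Neural Information Processing Systems 17*, 2005.

[21] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12, 2012.

[22] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
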